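# Regret-Optimal Wasserstein-Robust Regression Against the Bayes Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax regret for least squares over a 2-Wasserstein ball of radius $\varepsilon$ is understood when the learner and its benchmark are both linear. We remove both restrictions. Features are observed in Gaussian noise, the learner may use any measurable predictor, and regret is measured against the Bayes predictor of the unknown target law. The governing quantity is the Shannon capacity $\mathsf C$ of the observation channel at power $\varepsilon^2$.

For every Gaussian source, we give a semidefinite program whose value equals the minimax regret up to an absolute constant. For large $\mathsf C$, the relative error is $O(\sqrt{\log\mathsf C/\mathsf C})$, uniformly in dimension, covariance and radius. A linear predictor attains this value, even though Bayes regret can exceed linear regret by an unbounded factor. We also identify the sharp condition number.

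For sequential prediction, we remove the Gaussian assumption. For every source with a finite second moment, the minimax regret is $2\mathsf C-O(\log(2+\mathsf C))$, and injecting Gaussian noise into the source attains it.

## 1 Introduction

Nietert and Kuhn (2026) determined the rate of regret that a Wasserstein perturbation can force in multivariate linear regression. Their regret is the excess risk over the best *linear* predictor. A Wasserstein ball, however, contains laws under which nonlinear predictors are far more accurate, even when its center is Gaussian. Bayes risk is not a function of second moments, so the reduction to covariance matrices no longer applies. We ask:

> *How much must a Wasserstein-robust learner lose to the best of all predictors, and does it need to be nonlinear?*

Fix $H\in\mathbb R^{p\times d}\setminus\{0\}$ and $B\in\mathbb R^{m\times d}$. A latent vector $Z\sim Q\in\mathcal P_2(\mathbb R^d)$ generates features and responses
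$$X=HZ+N,\qquad Y=BZ,$$
where $N\sim\mathcal N(0,I_p)$ is independent of $Z$. Write $L(f,Q)=\mathbb E_Q\|f(X)-Y\|^2$ and $f_Q(x)=\mathbb E_Q[Y\mid X=x]$. The *Bayes regret* and its minimax value at a source $P$ are
$$R(f,Q)=L(f,Q)-L(f_Q,Q)=\mathbb E_Q\|f(X)-f_Q(X)\|^2,\qquad R^\star_\varepsilon(P)=\inf_f\sup_{Q\in\mathcal B_\varepsilon(P)}R(f,Q).$$
Here $f$ ranges over all measurable maps and $\mathcal B_\varepsilon(P)=\{Q:\mathsf W_2(P,Q)\le\varepsilon\}$.

We use two running examples.

- In *regression*, $Z=(X_0,Y)$ and $X_0$ is observed at noise level $\sigma$. Thus $H=\sigma^{-1}(I_p\ \ 0)$ and $B=(0\ \ I_m)$.
- In *denoising*, $H=\sigma^{-1}I_d$ and $B=I_d$.

Some observation noise is needed to separate regret from risk. Without it, finitely supported laws with distinct features have zero Bayes risk, and such laws are dense in the ball.

Our results are expressed through the *capacity of the ball*,
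$$\mathsf C=\mathsf C_\varepsilon=\max\left\{\tfrac12\log\det(I+H\Lambda H^\top):\ \Lambda\succeq0,\ \operatorname{tr}\Lambda\le\varepsilon^2\right\}.\tag{1}$$
From now on, $\Lambda$ denotes a maximizer. In regression, $\mathsf C=\frac p2\log(1+\varepsilon^2/(p\sigma^2))$, which is large as soon as $p$ and $\varepsilon/\sigma$ are.

**Local guarantees.** We prove $R(f_P,Q)\le\kappa_P\mathsf W_2(P,Q)^2$ for all $Q$, with an explicit constant that is sharp for Gaussian sources in high dimension. In regression, $\kappa_P=1+\lambda_{\max}(\operatorname{Cov}(Y\mid X))/\sigma^2$.

**Global guarantees.** Our main result, Theorem 3.1, computes $R_\varepsilon^\star(P)$ for every Gaussian source by a convex program. The linear predictor that it produces is minimax among all measurable predictors up to an absolute constant, and up to $1+o(1)$ as $\mathsf C\to\infty$. No product structure or spectral condition is assumed.

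**Arbitrary sources.** In sequential prediction, the leading term of the minimax regret does not depend on the source at all (Theorem 5.1).

| Problem | Source | Minimax Bayes regret | Predictor |
|---|---|---|---|
| Static | Sub-Gaussian posterior | $\le\kappa_P\varepsilon^2$ | $f_P$ |
| Static | Gaussian | $(1-o(1))\rho_\varepsilon$, see (3) | Linear |
| Sequential | Arbitrary | $(2-o(1))\mathsf C$ | Bayes filter of $P*\mathcal N(0,\Lambda)$ |

*Table 1: Summary of results. The $o(1)$ terms depend only on $\mathsf C$.*

### 1.1 Related Work

The closest work is Nietert and Kuhn (2026). For the linear benchmark, they introduced a condition number, a regret stability lemma, a convex reformulation, and spectral-norm regularization (SNR). Eldar and Merhav (2004) studied that benchmark under covariance uncertainty. Fiechtner and Blanchet (2025) showed that evaluating Wasserstein regret is NP-hard in general. Fiechtner and Blanchet (2026) proved asymptotic regret optimality of affine policies in a control problem whose benchmark is itself affine.

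For worst-case *risk* around a Gaussian law, affine estimators are optimal and Gaussian laws are least favorable (Shafieezadeh-Abadeh et al., 2018; Nguyen et al., 2023). For regret, the first conclusion survives asymptotically, but our hard targets are far from Gaussian. Theorem 3.1 has the form of the linear minimaxity results of Pinsker (1980) and Donoho, Liu and MacGibbon (1990).

Our tools come from information theory. Minimizing Bayes risk over a Wasserstein ball is a form of Witsenhausen's problem (Wu and Verdú, 2011). Its i.i.d. block limit was studied by Grover and Sahai (2010), Choudhuri and Mitra (2012), and Grover, Wagner and Sahai (2015). We borrow their data-processing bound and their use of dirty-paper coding (Costa, 1983). In those works the two agents cooperate. Here the perturbation must also be useless to every learner who does not know it, and the error must be small relative to the regret, for arbitrary covariances. We achieve this with the Poisson construction of Li and El Gamal (2018) and Li and Anantharam (2021).

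No and Weissman (2014) expressed minimax filtering regret as an information radius, which Theorem 5.1 evaluates for Wasserstein balls. The proof uses the known fact that Costa's scheme tolerates non-Gaussian interference (Cohen and Lapidoth, 2002; Erez, Shamai and Zamir, 2005).

### 1.2 Preliminaries

**Notation.** Unsubscripted matrix norms are operator norms, and $\|\cdot\|_2$ is the $L^2$ norm of a random vector. We identify a matrix $A$ with the predictor $x\mapsto Ax$, and write $Q_X$ for the law of $X$ when $Z\sim Q$. Logarithms are natural. The constants $c,C>0$, and those hidden in $\lesssim$, are absolute.

**Standard tools.** We use the Donsker–Varadhan inequality
$$\mathrm{KL}(\mu\|\mu')\ge\mathbb E_\mu F-\log\mathbb E_{\mu'}e^F.$$
We also use the S-lemma (Pólik and Terlaky, 2007). If $q_0,q_1$ are quadratic forms, $q_1$ is positive somewhere, and $q_1\ge0$ implies $q_0\ge0$, then $q_0\ge\lambda q_1$ for some $\lambda\ge0$.

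## 2 Regret Stability and the Condition Number

We say that $P$ has *posterior variance proxy* $\Sigma_E\succeq0$ if, almost surely,
$$\mathbb E_P\big[e^{w^\top(Y-f_P(X))}\mid X\big]\le e^{w^\top\Sigma_Ew/2}\qquad\forall w\in\mathbb R^m.$$
For Gaussian $P$, we take $\Sigma_E=\operatorname{Cov}_P(Y\mid X)$. Define the *condition number*
$$\kappa_P=\max\big\{\|Bu+\Sigma_E^{1/2}a\|^2:\ \|u\|\le1,\ \|a\|\le\|Hu\|\big\}.\tag{2}$$

**Lemma 2.1 (Regret stability).** *If $P\in\mathcal P_2(\mathbb R^d)$ has posterior variance proxy $\Sigma_E$, then $R(f_P,Q)\le\kappa_P\mathsf W_2(P,Q)^2$ for all $Q\in\mathcal P_2(\mathbb R^d)$.*

**Lemma 2.2 (Small radii).** *If $P$ is centered Gaussian and $\varepsilon\|H\|\le1$, then $R_\varepsilon^\star(P)\gtrsim\kappa_P\varepsilon^2$.*

Both proofs are in Appendix B. In regression, (2) evaluates to $1+\lambda_{\max}(\Sigma_E)/\sigma^2$.

The change of benchmark matters. Let $X_0$ and $Y$ be independent standard Gaussian vectors. Against linear predictors, the minimax regret is at most $8\varepsilon^2$ (Nietert and Kuhn, 2026, Lemma 3.1). Against the Bayes predictor, it is at least $c\varepsilon^2/\sigma^2$ for $\varepsilon\le\sigma$. The two benchmarks agree on centered Gaussian targets, so such targets are far from least favorable when $\sigma$ is small.

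## 3 Non-Asymptotic Regret Bounds

Let $P=\mathcal N(0,SS^\top)$ with $S\in\mathbb R^{d\times d}$, possibly singular. Every $Q\in\mathcal B_\varepsilon(P)$ is the law of $SG+\Delta$, where $G\sim\mathcal N(0,I_d)$ and $\mathbb E\|\Delta\|^2\le\varepsilon^2$. Put
$$V=(G,\Delta),\qquad\bar H=H(S\ \ I_d),\qquad\bar B=B(S\ \ I_d),$$
so that $X=\bar HV+N$ and $Y=\bar BV$. We index the blocks of $2d\times2d$ matrices by $G$ and $\Delta$.

For $\Gamma,E\succeq0$, define
$$\Sigma_X(\Gamma)=I+\bar H\Gamma\bar H^\top,\qquad\mathcal M(\Gamma)=\Gamma-\Gamma\bar H^\top\Sigma_X(\Gamma)^{-1}\bar H\Gamma,$$
$$\Phi(\Gamma,E)=\operatorname{tr}\bar B\big(\mathcal M(\Gamma)-E\big)\bar B^\top,\qquad s(\Gamma,E)=\tfrac12\log\det E_G+\tfrac12\log\det\Sigma_X(\Gamma).$$
If $V$ has second moment $\Gamma$, then $\mathcal M(\Gamma)$ is the error matrix of its best linear estimate from $X$. It is a minimum of affine functions of $\Gamma$ in Loewner order, and hence is concave. The following program is therefore convex:
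$$\rho_\varepsilon=\max\Big\{\Phi(\Gamma,E):\ \Gamma\succeq0,\ \ \Gamma_G=I,\ \ \operatorname{tr}\Gamma_\Delta\le\varepsilon^2,\ \ 0\preceq E\preceq\mathcal M(\Gamma),\ \ s(\Gamma,E)\ge0\Big\}.\tag{3}$$
Its feasible set is nonempty and compact. For a maximizer $(\Gamma_\star,E_\star)$, set
$$A_\star=\bar B\Gamma_\star\bar H^\top\Sigma_X(\Gamma_\star)^{-1}.$$

**Theorem 3.1 (Minimax Bayes regret).** *For all $H\ne0$, $B$, $S$ and $\varepsilon>0$,*
$$\max\left\{c,\ 1-C\sqrt{\frac{\log(2+\mathsf C)}{\mathsf C}}\right\}\rho_\varepsilon\ \le\ R_\varepsilon^\star(P)\ \le\ \sup_{Q\in\mathcal B_\varepsilon(P)}R(A_\star,Q)\ \le\ \rho_\varepsilon .$$

We prove the upper bound here and the lower bound in Appendix C.

*Proof of Theorem 3.1 (upper bound).* Represent $Q\in\mathcal B_\varepsilon(P)$ by $V$ as above. Let $\Gamma=\mathbb EVV^\top$ and $E=\mathbb E\operatorname{Cov}(V\mid X)$. The conditional mean is at least as accurate as any linear estimate, so $0\preceq E\preceq\mathcal M(\Gamma)$. Gaussian maximization of entropy and data processing give
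$$-\tfrac12\log\det E_G\le I(G;X)\le I(V;X)\le\tfrac12\log\det\Sigma_X(\Gamma).$$
Thus $(\Gamma,E)$ is feasible. For any matrix $A$,
$$R(A,Q)=\ell_A(\Gamma,E):=\operatorname{tr}(\bar B-A\bar H)\Gamma(\bar B-A\bar H)^\top+\|A\|_{\mathrm F}^2-\operatorname{tr}\bar BE\bar B^\top.$$

Wherever $\Sigma_X(\Gamma)\succ0$, the function $\Phi$ is smooth and equals $\min_A\ell_A$. At $(\Gamma_\star,E_\star)$, the minimum is attained by $A_\star$. Hence the affine function $\ell_{A_\star}$ is the linearization of $\Phi$ at its maximizer. First-order optimality gives $\ell_{A_\star}\le\rho_\varepsilon$ on the feasible set. ∎

For the lower bound, we construct a random target whose *average* is exactly Gaussian. A learner who does not know the target then gains nothing from nonlinearity. The benchmark knows the target and can decode a vector hidden in the features. This reduces its error matrix from $\mathcal M(\Gamma)$ to $E$. Decoding succeeds when $s(\Gamma,E)$ is sufficiently large compared to $\sqrt{\mathsf C}$.

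**Corollary 3.2 (Sharp condition number).** *For centered Gaussian $P$, we have $\rho_\varepsilon\le\kappa_P\varepsilon^2$ and $\lim_{\varepsilon\downarrow0}\rho_\varepsilon/\varepsilon^2=\kappa_P$. Moreover, $\kappa_P$ is the smallest constant $\kappa$ such that $R^\star_\varepsilon(P^{\otimes n})\le\kappa\varepsilon^2$ for all $n$ and $\varepsilon$, where $H$ and $B$ act blockwise.*

For example, consider denoising with any log-concave source. The posterior is $\sigma^{-2}$-strongly log-concave, so $\sigma^2I$ is a variance proxy. Lemma 2.1 gives $R(f_P,Q)\le4\mathsf W_2(P,Q)^2$. For $P=\mathcal N(0,vI)$, we have $\kappa_P=(1+\sqrt{v/(v+\sigma^2)})^2$. Letting $v\to\infty$ shows that no predictor improves the constant $4$ uniformly over log-concave sources and dimensions.

## 4 Efficient Computation

By a Schur complement, (3) amounts to maximizing $\operatorname{tr}\bar B(F-E)\bar B^\top$ over $(\Gamma,E,F)$, subject to the constraints on $\Gamma$ and
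$$0\preceq E\preceq F,\qquad\begin{pmatrix}\Gamma-F&\Gamma\bar H^\top\\ \bar H\Gamma&\Sigma_X(\Gamma)\end{pmatrix}\succeq0,\qquad\det\operatorname{diag}\big(E_G,\Sigma_X(\Gamma)\big)\ge1.$$
The determinant constraint is semidefinite representable (Ben-Tal and Nemirovski, 2001). Thus $A_\star$ and $\rho_\varepsilon$ come from one semidefinite program of polynomial size.

The same program lets us assess SNR and distributionally robust optimization (DRO), given by
$$\mathsf{SNR}\in\operatorname*{arg\,min}_A\ L(A,P)+\varepsilon^2\|B-AH\|^2,\qquad\mathsf{DRO}\in\operatorname*{arg\,min}_A\sup_{Q\in\mathcal B_\varepsilon(P)}L(A,Q).$$
In regression, the first is the estimator of Nietert and Kuhn applied to the noisy features $\sigma X$.

**Proposition 4.1 (SNR and DRO).** *For centered Gaussian $P$, all $Q\in\mathcal B_\varepsilon(P)$, and all $\delta\in(0,1)$,*
$$R(\mathsf{SNR},Q)\le4\rho_\varepsilon,\qquad R(\mathsf{DRO},Q)\le\frac{\rho_\varepsilon}{(1-\delta)(1-e^{-2\delta\mathsf C/m})}.$$

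The proof is in Appendix D. By Theorem 3.1, SNR is always minimax up to a constant. DRO is minimax up to a constant when $m\lesssim\mathsf C$, and asymptotically minimax when $m/\mathsf C\to0$. In the latter regime, the adversary can hide almost the entire response in the features, so regret and risk nearly coincide.

## 5 Sequential Prediction with Arbitrary Sources

Let $(h_t)_{t\in[0,1]}$ be a known square-integrable path in $\mathbb R^d$, and choose $H$ with $H^\top H=\int_0^1h_th_t^\top dt\ne0$. The learner observes
$$dX_t=h_t^\top Z\,dt+dW_t,$$
where $W$ is a Brownian motion independent of $Z$. At time $t$, it predicts $h_t^\top Z$ by a function $f_t$ of $X_{\le t}$. Its regret against the Bayes filter $f_t^Q=\mathbb E_Q[h_t^\top Z\mid X_{\le t}]$ is
$$R^{\rm seq}(f,Q)=\mathbb E_Q\int_0^1(f_t-f_t^Q)^2dt.$$

**Theorem 5.1 (Regret equals capacity).** *Let $P\in\mathcal P_2(\mathbb R^d)$ be arbitrary, let $\varepsilon>0$, and put $\tilde P=P*\mathcal N(0,\Lambda)$. Then*
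$$\max\{c\,\mathsf C,\ 2\mathsf C-C\log(2+\mathsf C)\}\le\inf_f\sup_{Q\in\mathcal B_\varepsilon(P)}R^{\rm seq}(f,Q)\le\sup_{Q\in\mathcal B_\varepsilon(P)}R^{\rm seq}(f^{\tilde P},Q)\le2\mathsf C.$$

Weissman (2010) proved that, for signal laws of finite mean energy, the regret of a mismatched Bayes filter is twice the relative entropy between the two observation laws. Here $\int h_t\,dX_t$ is a sufficient statistic. Given $Z$, it has the same law as the static sufficient statistic $H^\top X$. Therefore
$$R^{\rm seq}(f^{Q'},Q)=2\,\mathrm{KL}(Q_X\|Q'_X)\qquad\forall\,Q,Q'\in\mathcal P_2(\mathbb R^d).\tag{4}$$

*Proof of Theorem 5.1 (upper bound).* Couple $Z\sim P$ and $Z+\Delta\sim Q$ with $\mathbb E\|\Delta\|^2\le\varepsilon^2$. Put $\Sigma=I+H\Lambda H^\top$. By joint convexity of relative entropy,
$$\mathrm{KL}(Q_X\|\tilde P_X)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(HZ+H\Delta,I)\,\|\,\mathcal N(HZ,\Sigma)\big)=\mathsf C+\tfrac12\operatorname{tr}H^\top\Sigma^{-1}H\big(\mathbb E\Delta\Delta^\top-\Lambda\big).$$
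The last term is nonpositive by first-order optimality of $\Lambda$ in (1). Now apply (4). ∎

The lower bound is proved in Appendix E.

The theorem also applies to denoising across noise levels. Integrate the static regret at noise variance $v$ against $v^{-2}dv$ over $v\ge\sigma^2$. This is the score-matching error of a diffusion model, and it satisfies (4) with $H=\sigma^{-1}I$ (Verdú, 2010). For every data distribution, its minimax value is therefore $d\log(1+\varepsilon^2/(d\sigma^2))$, up to the logarithmic term above.

## 6 Concluding Remarks

Against the Bayes benchmark, a transport budget also acts as a communication budget. A single determinant constraint captures this effect for Gaussian sources, and capacity alone captures it in sequential prediction.

Our results assume known Gaussian observation noise, and we have not optimized the absolute constants. For static prediction from non-Gaussian sources, we prove only the upper bound of Lemma 2.1. A matching characterization remains open.

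## A Probabilistic Preliminaries

**Lemma A.1 (Gaussian information densities).** *Let $(\xi,\eta,\chi)$ be jointly Gaussian with $\operatorname{Cov}(\xi\mid\eta,\chi)\succ0$. Put*
$$\imath=\log\frac{p(\xi\mid\eta,\chi)}{p(\xi\mid\chi)},\qquad\bar\imath=\mathbb E\imath.$$
*Then $\operatorname{Var}\imath\le2\bar\imath$, and $\mathbb Ee^{t(\imath-\bar\imath)}\le e^{t^2\bar\imath}$ for $|t|\le1$.*

*Proof.* Subtract the conditional means given $\chi$ and pass to canonical coordinates, with correlations $r_j\in[0,1)$. Then $\bar\imath=-\frac12\sum_j\log(1-r_j^2)$.

Coordinate $j$ contributes $\frac12(\alpha^2-\beta^2)$ to $\imath-\bar\imath$, where $\alpha,\beta$ are standard normal with correlation $\sqrt{1-r_j^2}$. Factoring this difference of squares gives $r_j$ times a product of two independent standard normals. Hence $\operatorname{Var}\imath=\sum_jr_j^2\le2\bar\imath$, and
$$\mathbb Ee^{t(\imath-\bar\imath)}=\prod_j(1-t^2r_j^2)^{-1/2}\le\prod_j(1-r_j^2)^{-t^2/2}=e^{t^2\bar\imath}.\qquad∎$$

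The next lemma supplies the random targets for both main theorems. It allows any source $P$.

**Lemma A.2 (Random targets).** *Let $(G,U)$ be random vectors, independent of $N$, such that $U$ has conditional density $a_G$ with respect to a $\sigma$-finite measure $\nu$. Let $Z=z(G)+\Delta(G,U)$, where $z(G)\sim P$ and $\Delta$ is centered Gaussian with $\mathbb E\|\Delta\|^2\le(1-\delta)\varepsilon^2$. For every integer $k\ge1$, we can realize $(G,U,N)$ together with random elements $\Theta$ and $\tau$ so that the following hold.*

1. *The noise $N$ is independent of $(\Theta,G,U)$. On a $\Theta$-measurable event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le2/(k\delta^2)$, the law $Q_\Theta$ of $Z$ given $\Theta$ lies in $\mathcal B_\varepsilon(P)$.*
2. *The variable $\tau$ is standard exponential and independent of $(G,U,N)$.*
3. *The element $\Theta$ determines a Poisson process $\Pi$ of intensity $k\,\nu(du)\,dt$, $t>0$, which contains the point $(U,\tau a_G(U))$. Given $(G,U,N,\tau)$, its other points form a Poisson process of intensity at most $k\,\nu(du)\,dt$.*

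*Proof.* Let $\Theta=(\Pi_1,\dots,\Pi_k)$ consist of independent Poisson processes of intensity $\nu(du)\,dt$, with superposition $\Pi$. Independently draw $G$, $N$, and a uniform index $j\in\{1,\dots,k\}$. Select the point $(u,t)\in\Pi_j$ that minimizes $t/a_G(u)$. Let $U$ be its first coordinate and $\tau$ the minimum value.

The region $\{t\le r\,a_G(u)\}$ has measure $r$. By the Mecke formula (Last and Penrose, 2017), given $(G,j)$, the pair $(U,\tau)$ has law $a_G(u)\nu(du)\,e^{-r}dr$. Given also $(U,\tau)$, the rest of $\Pi_j$ is a Poisson process restricted to $\{t>\tau a_G(u)\}$. Thus $(G,U,N)$ has the prescribed law, and claims 2 and 3 hold.

Since $G$ is independent of $\Theta$,
$$\mathsf W_2(P,Q_\Theta)^2\le\frac1k\sum_{i=1}^k\mathbb E\big[\|\Delta\|^2\mid\Pi_i,\,j=i\big].$$
The summands are i.i.d. Their mean is at most $(1-\delta)\varepsilon^2$, and their variance is at most $\operatorname{Var}\|\Delta\|^2\le2\varepsilon^4$. Chebyshev's inequality gives claim 1. ∎

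## B Remaining Proofs for Section 2

### B.1 Regret Stability (Proof of Lemma 2.1)

We apply the Donsker–Varadhan inequality to posteriors, as in Xu and Raginsky (2022). Let $(Z,Z+\Delta)$ be an optimal coupling of $P$ and $Q$. Put $X=HZ+N$ and $X'=X+H\Delta$.

Let $k(x)$ be the relative entropy of the law of $Z$ given $X'=x$ with respect to the law of $Z$ given $X=x$. The chain rule and convexity give
$$\mathbb Ek(X')\le\mathrm{KL}\big(\operatorname{law}(Z,X')\,\|\operatorname{law}(Z,X)\big)\le\tfrac12\mathbb E\|H\Delta\|^2.$$
By Donsker–Varadhan, the vector $b(x)=\mathbb E[BZ\mid X'=x]-f_P(x)$ satisfies
$$w^\top b(x)\le k(x)+\tfrac12w^\top\Sigma_Ew\qquad\forall w.$$
Hence $b(x)=\Sigma_E^{1/2}a(x)$ with $\|a(x)\|^2\le2k(x)$. In particular, $\mathbb E\|a(X')\|^2\le\mathbb E\|H\Delta\|^2$.

By (2) and the S-lemma, which applies because $H\ne0$, there is $\lambda\ge0$ with
$$\|Bu+\Sigma_E^{1/2}a\|^2\le\kappa_P\|u\|^2+\lambda\big(\|a\|^2-\|Hu\|^2\big)\qquad\forall\,u,a.\tag{5}$$
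Finally,
$$f_Q(X')-f_P(X')=\mathbb E\big[B\Delta+\Sigma_E^{1/2}a(X')\mid X'\big].$$
Jensen's inequality and (5) give $R(f_P,Q)\le\kappa_P\mathbb E\|\Delta\|^2$. ∎

### B.2 Small Radii (Proof of Lemma 2.2)

Write $P=\mathcal N(0,SS^\top)$, $f_P=A$ and $D=B-AH$. Then $Y-AX=DZ-AN$ and $\Sigma_E=DSS^\top D^\top+AA^\top$. Let $f$ have worst-case regret $r$. The function $g=f-A$ then satisfies $\mathbb E_P\|g(X)\|^2\le r$.

For a unit vector $w$, a frequency $\|\omega\|\le1$ and a phase $\vartheta$, put $\psi(x)=w\cos(\omega^\top x+\vartheta)$ and
$$\varphi(z)=\mathbb E\langle Dz-AN,\psi(Hz+N)\rangle=e^{-\|\omega\|^2/2}\operatorname{Re}\big[(w^\top Dz-i\,w^\top A\omega)\,e^{i(\omega^\top Hz+\vartheta)}\big].$$

Let $Q$ be the law of $Z+\Delta(Z)$, where $Z\sim P$ and $\|\Delta\|\le\varepsilon$ surely. Given $Z$, the likelihood ratio of the shifted observation has second moment $e^{\|H\Delta\|^2}\le e$. Thus $\mathbb E_Q\|g(X)\|\le\sqrt{er}$, and
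$$|\mathbb E_Q\varphi|=\big|\mathbb E_Q\langle f_Q(X)-f(X)+g(X),\psi(X)\rangle\big|\le3\sqrt r.$$

Fix a unit vector $u$. Apply this bound to $\Delta=\pm\varepsilon u\operatorname{sign}(\varphi(Z+\varepsilon u)-\varphi(Z-\varepsilon u))$ and subtract. We obtain
$$\mathbb E_P|\varphi(Z+\varepsilon u)-\varphi(Z-\varepsilon u)|\le6\sqrt r.$$
Put $t=\varepsilon\omega^\top Hu\in[-1,1]$. Averaging over a uniform phase gives
$$\mathbb E_P\big|\varepsilon w^\top Du\cos t+w^\top A\omega\sin t+i\,w^\top DZ\sin t\big|\lesssim\sqrt r.$$

Taking $\omega=0$ shows $\varepsilon\|D\|\lesssim\sqrt r$. For general $\omega$, separate the real and imaginary parts, use $|\sin t|\ge|t|/2$, and maximize over $u$ and $w$. This gives
$$\varepsilon\|H^\top\omega\|\big(\|A\omega\|+\|DS\|\big)\lesssim\sqrt r.$$
Choose a unit vector $\omega$ within angle $\pi/4$ of both a top left singular vector of $H$ and a top right singular vector of $A$, with suitable signs. Then $\varepsilon\|H\|(\|A\|+\|DS\|)\lesssim\sqrt r$. The lemma follows from
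$$\sqrt{\kappa_P}\le\|B\|+\|H\|\,\|\Sigma_E\|^{1/2}\le\|D\|+\|H\|\big(2\|A\|+\|DS\|\big).\qquad∎$$

## C Remaining Proofs for Section 3

We use two facts about (3).

First, suppose that $V\sim\mathcal N(0,\Gamma)$ with $\Gamma_G=I$. Let $\zeta$ be jointly Gaussian with $(V,X)$, and let $E=\operatorname{Cov}(V\mid X,\zeta)$. The chain rule for entropy gives
$$s(\Gamma,E)=\tfrac12\log\det\big(I+H\operatorname{Cov}(\Delta\mid G)H^\top\big)-I(G;\zeta\mid X).\tag{6}$$

Second, let $(\Gamma,E)$ be feasible and $0\prec O\preceq I_d$. Put
$$J=\begin{pmatrix}I\\ E_{\Delta G}E_G^{-1}\end{pmatrix},\qquad E^O=JE_G^{1/2}OE_G^{1/2}J^\top.$$
A Schur complement shows that
$$0\preceq E^O\preceq E,\qquad s(\Gamma,E^O)=s(\Gamma,E)+\tfrac12\log\det O.\tag{7}$$

### C.1 Large Capacity (Lower Bound in Theorem 3.1)

Assume $\rho=\rho_\varepsilon>0$ and $\mathsf C\ge C_0$, for a sufficiently large absolute constant $C_0$. Set
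$$\delta=32\sqrt{\log\mathsf C/\mathsf C}\le\tfrac14,\qquad k=\lceil\mathsf C^5\rceil,\qquad\theta=\mathsf C^{-2}.$$

**Step 1: A near-optimal pair with slack.** Let $\Gamma_1=\operatorname{diag}(I,\frac14\Lambda+\frac{\varepsilon^2}{4d}I)$. By (6) and concavity, the pair $(\Gamma_1,\mathcal M(\Gamma_1))$ has $s\ge\mathsf C/4$ and $\Phi=0$.

Mix this pair, with weight $2\delta$, into $(\Gamma_\star,E_\star)$. Then replace the error matrix by $E^I$, which preserves $s$ and does not decrease $\Phi$. The resulting feasible pair $(\Gamma,E)$ satisfies
$$\Gamma\succ0,\quad\operatorname{tr}\Gamma_\Delta\le(1-\delta)\varepsilon^2,\quad E=JE_GJ^\top,\quad s\ge\delta\mathsf C/2,\quad(1-2\delta)\rho\le\Phi\le\rho.$$

For a unit vector $v$, take $O=I-\frac12vv^\top$. Since $s\ge1$, the pair $(\Gamma,E^O)$ is feasible by (7). Its objective is $\Phi+\frac12\|\bar BJE_G^{1/2}v\|^2$, which cannot exceed $\rho$. Therefore
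$$\|\bar BE\bar B^\top\|\le2(\rho-\Phi)\le\rho.\tag{8}$$

**Step 2: The hidden vector.** The constraint $JE_GJ^\top\preceq\mathcal M(\Gamma)$ is equivalent to $J^\top\mathcal M(\Gamma)^{-1}J\preceq E_G^{-1}$. Since $\mathcal M(\Gamma)^{-1}=\Gamma^{-1}+\bar H^\top\bar H$, we have
$$K^{-1}:=E_G^{-1}-J^\top\bar H^\top\bar HJ\succeq J^\top\Gamma^{-1}J\succ0.$$
Hence $JKJ^\top\preceq\Gamma$. Take independent vectors $U\sim\mathcal N(0,\Gamma-JKJ^\top)$ and $W\sim\mathcal N(0,K)$, and set
$$V=(G,\Delta)=U+JW\sim\mathcal N(0,\Gamma).$$
Because $W=G-U_G$, the perturbation $\Delta$ is a function of $(G,U)$. Moreover,
$$\operatorname{Cov}(V\mid X,U)=J(K^{-1}+J^\top\bar H^\top\bar HJ)^{-1}J^\top=E.$$

Let $\nu$ be the law of $U$. Let $a_G$ and $b_X$ be the $\nu$-densities of $U$ given $G$ and given $X$, respectively. By Bayes' rule,
$$\imath:=\log\frac{b_X(U)}{a_G(U)}=\log\frac{p(X\mid G,U)}{p(X\mid G)}-\log\frac{p(G\mid X,U)}{p(G\mid X)}.$$
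The means of the two logarithms on the right are the two terms of (6) with $\zeta=U$. The first is at most $\mathsf C$, and their difference is $s\ge0$. So both are at most $\mathsf C$. Lemma A.1 and Cauchy–Schwarz give
$$\mathbb Ee^{-t\imath}\le e^{-ts+4t^2\mathsf C},\qquad0\le t\le\tfrac12.\tag{9}$$

Write $AX=\mathbb E[Y\mid X]$, $\tilde Y=Y-AX$, and $T=T(X,U)=\mathbb E[\tilde Y\mid X,U]$. The centered Gaussian vector $T$ is independent of $X$, and $\mathbb E\|T\|^2=\Phi$. The residual $\tilde Y-T$ is independent of $(X,U)$ and has covariance $\bar BE\bar B^\top$. Using (8), we get
$$\|\operatorname{Cov}\tilde Y\|\le2\rho,\qquad\mathbb E\|T\|^4\le3\rho^2,\qquad\mathbb E\langle\tilde Y,T\rangle^2\le4\rho^2.\tag{10}$$

**Step 3: Decoding.** Apply Lemma A.2 with $z(G)=SG$. Define a function of $(X,\Theta)$ by
$$\psi=\mathbf 1_{\mathcal E}\sum_{(u,t)\in\Pi}\mathbf 1\{t\le\theta b_X(u)/k\}\,T(X,u).$$
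The sum omits the selected point exactly when $k\tau e^{-\imath}>\theta$. Apply Markov's inequality with exponent $t=\delta/32$. Using (9), $\mathbb E\tau^t\le1$, and $\log(k/\theta)\le\delta\mathsf C/4$, the probability of omission is at most
$$(k/\theta)^te^{-t\delta\mathsf C/2+4t^2\mathsf C}\le e^{-\delta^2\mathsf C/256}=\mathsf C^{-4}.$$
Let $\mathcal F$ be the union of this event with $\mathcal E^c$. Then $\mathbb P(\mathcal F)\le2\mathsf C^{-4}$ and
$$\psi-T=-T\mathbf 1_{\mathcal F}+T'\mathbf 1_{\mathcal E},$$
where $T'$ is the contribution of the other points to the sum.

Given $(G,U,N,\tau)$, the $u$-coordinates of those contributing points form a Poisson process of intensity at most $\theta b_X\nu$. Under $b_X\nu$, the vector $T(X,\cdot)$ has the law of $T$, because $T$ is independent of $X$. The moment formulas for Poisson sums therefore give
$$\mathbb E\|T'\|^2\le(\theta+\theta^2)\Phi,\qquad\mathbb E|\langle\tilde Y,T'\rangle|\le\theta\sqrt{\Phi\,\|\operatorname{Cov}\tilde Y\|}.$$
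Combining these bounds with (10) and Cauchy–Schwarz yields
$$\|\psi-T\|_2\le3\sqrt\rho/\mathsf C,\qquad\mathbb E|\langle\tilde Y,\psi-T\rangle|\le5\rho/\mathsf C^2.\tag{11}$$

**Step 4: Regret of an arbitrary predictor.** Let $f$ have worst-case regret $r<\infty$, and put $g=f-A$. The unconditional law of $Z$ is Gaussian, lies in $\mathcal B_\varepsilon(P)$, and has Bayes predictor $A$. Hence $\|g(X)\|_2\le\sqrt r$.

The function $\psi$ vanishes unless $Q_\Theta\in\mathcal B_\varepsilon(P)$. Conditioning on $(X,\Theta)$ thus gives
$$\mathbb E\langle Y-f(X),\psi\rangle=\mathbb E\langle f_{Q_\Theta}(X)-f(X),\psi\rangle\le\sqrt r\,\|\psi\|_2.$$
On the other hand, $\mathbb E\langle g(X),T\rangle=0$ and $\mathbb E\langle\tilde Y,T\rangle=\Phi$, so
$$\mathbb E\langle Y-f(X),\psi\rangle=\Phi+\mathbb E\langle\tilde Y,\psi-T\rangle-\mathbb E\langle g(X),\psi-T\rangle.$$
By (11),
$$\sqrt{r\rho}\,(1+6/\mathsf C)\ge\rho\,(1-2\delta-5/\mathsf C^2).$$
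We conclude that
$$R_\varepsilon^\star(P)\ge\big(1-C\sqrt{\log\mathsf C/\mathsf C}\big)\rho_\varepsilon\qquad\text{whenever }\mathsf C\ge C_0.\tag{12}$$

### C.2 Sharp Condition Number (Proof of Corollary 3.2)

Consider $P^{\otimes n}$ at radius $\sqrt n\,\varepsilon$. Block-diagonal choices show that its capacity is at least $n\mathsf C$ and that the value of its program is at least $n\rho_\varepsilon$. Summing (5) over blocks shows that its condition number is at most $\kappa_P$. By (12) and Lemma 2.1, as $n\to\infty$,
$$(1-o(1))\,n\rho_\varepsilon\le R^\star_{\sqrt n\varepsilon}(P^{\otimes n})\le n\kappa_P\varepsilon^2.$$
Thus $\rho_\varepsilon\le\kappa_P\varepsilon^2$. The remaining claims follow from this display once we show that $\liminf_{\varepsilon\downarrow0}\rho_\varepsilon/\varepsilon^2\ge\kappa_P$.

Let $F=\operatorname{Cov}_P(G\mid X)\succ0$, so that $\Sigma_E=BSFS^\top B^\top$. Fix a unit vector $u$ and a vector $a\in\mathbb R^d$ with $\|a\|<\|Hu\|$. Take $\Delta=\varepsilon\xi u$, where $\xi$ is an independent standard normal. For some fixed vector $e$, as $\varepsilon\downarrow0$,
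$$\operatorname{Cov}(G\mid X)=F+o(1),\qquad\operatorname{Cov}(G,\xi\mid X)=\varepsilon e+o(\varepsilon),\qquad\operatorname{Var}(\xi\mid X)=1+o(1).$$
Choose $b$ with $Fb+e=F^{1/2}a$. Put $\zeta=\xi+\varepsilon b^\top G$, $\Gamma=\mathbb EVV^\top$ and $E=\operatorname{Cov}(V\mid X,\zeta)$. By (6),
$$s=\tfrac12\varepsilon^2(\|Hu\|^2-\|a\|^2)+o(\varepsilon^2),$$
so this pair is feasible for small $\varepsilon$. Its objective is
$$\Phi=\frac{\|\operatorname{Cov}(Y,\zeta\mid X)\|^2}{\operatorname{Var}(\zeta\mid X)}=\varepsilon^2\|Bu+BSF^{1/2}a\|^2+o(\varepsilon^2).$$
The matrices $BSF^{1/2}$ and $\Sigma_E^{1/2}$ map unit balls onto the same ellipsoid. Since $H\ne0$, the supremum of the leading coefficient over our choices of $(u,a)$ is $\kappa_P$. ∎

### C.3 Bounded Capacity (Completion of Theorem 3.1)

Enlarge $C_0$ so that the factor in (12) is at least $\frac12$. If $\mathsf C<C_0$, then $\frac12\log(1+\varepsilon^2\|H\|^2)<C_0$. Hence $\varepsilon'=e^{-C_0}\varepsilon$ satisfies $\varepsilon'\|H\|\le1$. Lemma 2.2 and Corollary 3.2 give
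$$R_\varepsilon^\star(P)\ge R^\star_{\varepsilon'}(P)\gtrsim\kappa_P\varepsilon^2\ge\rho_\varepsilon.$$
Finally, take $C$ large enough that the second term of the maximum in Theorem 3.1 is negative whenever $\mathsf C<C_0$. ∎

## D Remaining Proofs for Section 4

We prove the two bounds of Proposition 4.1.

**SNR.** We use a reflection argument, in the spirit of the midpoint bound of Kasperski and Zieliński (2006). Put $D_A=B-AH$. If $Q$ is the translate of $P$ by $\varepsilon u$ for a unit vector $u$, then
$$\rho_\varepsilon\ge R(A_\star,Q)\ge\|\mathbb E_Q[Y-A_\star X]\|^2=\varepsilon^2\|D_{A_\star}u\|^2.$$

Now write any $Q_+\in\mathcal B_\varepsilon(P)$ as the law of $Z+\Delta$, with $Z\sim P$ and $\mathbb E\|\Delta\|^2\le\varepsilon^2$. The law $Q_-$ of $Z-\Delta$ also lies in the ball, and
$$L(A,Q_+)+L(A,Q_-)=2L(A,P)+2\mathbb E\|D_A\Delta\|^2.$$
Optimality of SNR therefore gives
$$\sum_\pm R(\mathsf{SNR},Q_\pm)\le\sum_\pm R(A_\star,Q_\pm)+2\varepsilon^2\|D_{A_\star}\|^2\le4\rho_\varepsilon.$$
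Both regrets on the left are nonnegative, which proves the first bound.

**DRO.** Let $\mathsf D$ be the optimal DRO value, which bounds the regret of $\mathsf{DRO}$. Let $\Gamma_0$ maximize $\operatorname{tr}\bar B\mathcal M(\Gamma)\bar B^\top$ under the constraints on $\Gamma$ in (3). The linearization argument of Section 3 shows that this maximum is at least $\mathsf D$.

Put $\Gamma=(1-\delta)\Gamma_0+\delta\operatorname{diag}(I,\Lambda)$ and $E=\mathcal M(\Gamma)$. By (6) and concavity,
$$s(\Gamma,E)\ge\delta\mathsf C,\qquad\operatorname{tr}\bar BE\bar B^\top\ge(1-\delta)\mathsf D.$$
The row space of $\bar BJE_G^{1/2}$ has dimension at most $m$. Let $O$ act as multiplication by $\beta=e^{-2\delta\mathsf C/m}$ on this space, and as the identity on its orthogonal complement. By (7), $(\Gamma,E^O)$ is feasible. Also $\operatorname{tr}\bar BE^O\bar B^\top\le\beta\operatorname{tr}\bar BE\bar B^\top$. Hence $\rho_\varepsilon\ge(1-\beta)(1-\delta)\mathsf D$. ∎

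## E Remaining Proofs for Section 5

We prove the lower bound in Theorem 5.1. Consider any prior on $\mathcal B_\varepsilon(P)$, with mixture $\bar Q$. The filter $f^{\bar Q}$ minimizes average risk under this prior, and hence average regret. By (4), the minimax regret is at least $2\,\mathbb E\,\mathrm{KL}(Q_X\|\bar Q_X)$. We construct two priors.

**Large capacity.** Assume $\mathsf C\ge2$, and set $\delta=1/\mathsf C$ and $k=\lceil2\mathsf C^4\rceil$. Take independent $G\sim P$ and $\Delta\sim\mathcal N(0,(1-\delta)\Lambda)$, and let $Z=G+\Delta$.

Put $X^\circ=H\Delta+N$ and write $\mathbb E[\Delta\mid X^\circ]=KX^\circ$. Let $\nu$ be Lebesgue measure on the range of $\Lambda$, which contains the range of $K$. Let $p_0$ and $p_1$ be the $\nu$-densities of $\Delta$ and $\Delta-KX^\circ$. Following Costa, define
$$U=\Delta+KHG,\qquad a_G(u)=p_0(u-KHG),\qquad b_x(u)=p_1(u-Kx).$$
Since $U-KX=\Delta-KX^\circ$, the source cancels from
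$$\imath:=\log\frac{b_X(U)}{a_G(U)}=\log\frac{p(\Delta\mid X^\circ)}{p(\Delta)}.$$
By concavity, $\mathsf C-1\le\mathbb E\imath\le\mathsf C$. By Lemma A.1, $\operatorname{Var}\imath\le2\mathsf C$.

Apply Lemma A.2 with $z(G)=G$. As the prior, take the law of $Q_\Theta$ conditioned on $\mathcal E$. Since $\mathbb P(\mathcal E^c)\le\mathsf C^{-2}$, Cauchy–Schwarz and Jensen's inequality give
$$\mathbb E[\imath\mid\mathcal E]\ge\mathsf C-3,\qquad\mathbb E[\log\tau\mid\mathcal E]\le\log2.$$

Consider the statistic
$$M_\Theta(x)=k\min_{(u,t)\in\Pi}\frac t{b_x(u)}.$$
For each fixed $x$, it is standard exponential. With $\beta=1-1/\mathsf C$, this gives $\mathbb EM_\Theta(x)^{-\beta}\le1/(1-\beta)=\mathsf C$. At the actual observation, the selected point gives $M_\Theta(X)\le k\tau e^{-\imath}$.

Apply Donsker–Varadhan to the function $-\beta\log M_\Theta$, average over the prior, and use Jensen's inequality. We obtain
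$$\mathbb E\big[\mathrm{KL}((Q_\Theta)_X\|\bar Q_X)\mid\mathcal E\big]\ge\beta\big(\mathsf C-3-\log(2k)\big)-\log(2\mathsf C)\ge\mathsf C-C\log\mathsf C.$$

**Bounded capacity.** Let $\omega$ and $u$ be top left and right singular vectors of $H$, and put $\varepsilon'=\min\{\varepsilon,1/\|H\|\}$. The test function $\cos(\omega^\top X+\vartheta)$ has conditional mean
$$\varphi(Z)=e^{-1/2}\cos(\omega^\top HZ+\vartheta).$$
Averaging over $\vartheta$ shows that some phase satisfies
$$\mathbb E_P|\varphi(Z+\varepsilon'u)-\varphi(Z-\varepsilon'u)|\gtrsim\varepsilon'\|H\|.$$
As in Appendix B.2, move each point by $\pm\varepsilon'u$ times the sign of this difference. This gives two laws in $\mathcal B_\varepsilon(P)$ whose observation laws have total variation distance at least $c\,\varepsilon'\|H\|$. For the uniform prior on these two laws, Pinsker's inequality gives
$$\mathbb E\,\mathrm{KL}(Q_X\|\bar Q_X)\gtrsim\min\{\varepsilon^2\|H\|^2,1\}\ge\min\{\mathsf C,1\}.$$

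The first prior yields the bound $2\mathsf C-C\log(2+\mathsf C)$. It also yields $c\,\mathsf C$ once $\mathsf C$ exceeds an absolute constant. The second prior yields $c\,\mathsf C$ in the remaining range. ∎
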